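\documentclass[a4paper,UKenglish]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\rw}{\rightarrow}
\newcommand{\cond}{\Leftarrow}
\newcommand{\eval}{\mathit{eval}}
\newcommand{\val}{\mathit{val}}
\newcommand{\lev}{\mathit{level}}
\newcommand{\Desc}{\mathit{Desc}}
\newcommand{\PE}{E^{O(1)}}

\title{Exact Evaluation of Lattice Tree Automata over the Integers:\\
A Classification by Multipliers and Interval Guards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
\emph{Lattice Tree Automata} (LTAs) extend Tree Regular Model Checking
with built-in integers. A state of such an automaton denotes the values
of a regular set of arithmetic expressions. These values have so far
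been over-approximated by widening.

We determine when they can be handled exactly, for automata that use
addition, subtraction and multiplication by constants from a fixed
finite set. Without guards, deciding whether a state takes a given value
is PSPACE-complete if the nonzero multipliers are, up to sign, powers of
one integer and not all $\pm1$. This holds for unrestricted branching,
although the sets of values need not be regular in that base. Any two
multiplicatively independent multipliers, such as $2$ and $3$, make the
problem undecidable, even for a fixed automaton. Guards by finite
intervals leave this frontier unchanged. With arbitrary interval guards,
the problem is decidable exactly when all multipliers lie in
$\{-1,0,1\}$.

The same frontier governs the computation of best partitioned interval
abstractions, and reachability for linear semi-monadic rewriting systems
with interval conditions. In particular, for unconditional ground rules
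whose right-hand sides use built-in addition, subtraction and doubling,
reachability is decidable. It becomes undecidable once tripling is added.
\end{abstract}

\section{Introduction}

Tree Regular Model Checking (TRMC) describes the configurations of a
system by terms, its steps by rewrite rules, and its reachable
configurations by a tree automaton. For several classes of rules this
automaton can be computed exactly, so that every alarm corresponds to a
real execution~\cite{Brainerd,CDGV,FGV}. Integers fit badly in this
picture, since they have to be encoded as terms. Genet, Le Gall, Legay
and Murat~\cite{GLLM} therefore introduced \emph{Lattice Tree Automata}
(LTAs). Their leaves may carry intervals, and their transitions may carry
built-in operations, as in $q_1+q_2\rw q$.

To compare an LTA with a set of bad configurations, one has to know which
integers its states denote. The obvious fixpoint computation may diverge
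when an arithmetic transition lies on a cycle, and the evaluation step
of~\cite{GLLM} stops it with a widening operator. Information is thus lost
even when completion itself has lost none. It is natural to ask whether
this loss can be avoided, and whether the exact classes of TRMC survive
the addition of arithmetic.

We answer the first question for addition, subtraction and multiplication
by constants, and the second for the classical class of linear
semi-monadic rules. Two parameters matter. One is the \emph{rank} $r$ of
the multipliers, which is the largest number of multiplicatively
independent ones among them. The other is the kind of interval tests, or
\emph{guards}, allowed on intermediate values. The problem of deciding
whether a state takes a given value behaves as follows.

\begin{center}
\begin{tabular}{l@{\quad}|@{\quad}c@{\qquad}c@{\qquad}c}
 & $r=0$ & $r=1$ & $r\geq2$\\ \hline
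no guards & NP-complete & PSPACE-complete & undecidable\\
finite intervals & decidable & decidable & undecidable\\
all intervals & decidable & undecidable & undecidable
\end{tabular}
\end{center}

The upper left entry is classical. Our main contribution is the algorithm
for $r=1$. It rests on the fact that every value has a run with few nodes
at each power of the base. Our second contribution consists of two
undecidability theorems, which show that this algorithm can be extended
neither to a second base nor to the test $x\geq0$. Both hold for a fixed
automaton. Third, for $r=0$ we give a widening that loses no information.
Finally, we derive an exact completion procedure for linear semi-monadic
rules with interval conditions, in all the decidable cases.

\paragraph{\bf Related Work}
Least solutions of interval equations can be computed without
widening~\cite{GLRSSW}. This gives the extreme values of a state, and our
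Lemma~\ref{lem:extrema} is a Bellman--Ford argument of that kind. It does
not tell which values between the extremes occur.

Without branching, our model is a machine with one integer register.
Reachability is then in PSPACE for arbitrary polynomial
updates~\cite{FGH}. It is PSPACE-hard for affine updates~\cite{JK}, even
without control states~\cite{TZX}. The rank has no influence on
decidability there. Cadilhac, Chistikov and Zetzsche~\cite{CCZ} treat word
automata over the group $\mathrm{BS}(1,q)$ by showing that the base-$q$
expansions they generate are regular. This property fails for trees
(Section~\ref{sec:example}).

With branching, reachability is decidable for branching vector addition
systems, as was shown first in dimension one~\cite{GHLT} and recently in
general~\cite{BLS}. These systems neither multiply a counter nor subtract
one branch from another. Our use of residue classes, and the pumping in
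Section~\ref{sec:rank0}, are close to~\cite{GHLT}. Branching with doubling
has been studied under an explicit bound on all values~\cite{MP}. Circuits
over sets of numbers~\cite{MW} have no recursion, while the equations
of~\cite{JO} allow arbitrary expressions on both sides. We know of no
earlier decision procedure that combines recursion, subtraction of
unbounded branches and doubling. The idea of treating a large counter as
an unlimited resource goes back to Rackoff~\cite{Rackoff}.

The contrast between one and two bases recalls the theorems of
Cobham~\cite{Cobham} and Villemaire~\cite{Villemaire}. The latter obtains
undecidability from first-order formulas, whereas an LTA uses each value
only once. Valuations at a prime also enforce computations in the recent
proof that mortality of $2\times2$ matrices is undecidable~\cite{QSDL}.
That proof uses fractional linear maps on the rationals, which are not
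available here.

\section{Backgrounds}

\paragraph{Terms and Evaluation.}
We fix a finite set $M\subset\ZZ$ of \emph{multipliers}. The
\emph{interpreted} symbols are the integers, the binary symbols $+$ and
$-$, and a unary symbol $m*{}$ for each $m\in M$. All other symbols are
\emph{passive}. A ground term is interpreted if it contains no passive
symbol. The term $\eval(t)$ is obtained by replacing each maximal
interpreted subterm of $t$ by its value. Integers are unbounded and
written in binary, and $\log$ is in base $2$. Intervals are nonempty and
may be infinite. Operations on sets of integers are taken elementwise.

\paragraph{Rank.}
The \emph{rank} of $M$ is the rank of the multiplicative group generated
by the numbers $|m|$ with $m\in M\setminus\{0\}$. It is $0$ if and only if
$M\subseteq\{-1,0,1\}$. If it is $1$, the group has a rational generator
$B>1$. Some positive power of $B$ is an integer, so $B$ is an integer, and
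every nonzero multiplier is $\pm B^i$ with $i\geq0$. We call $B$ the
\emph{base}. For instance, $\{4,-8\}$ has rank $1$ and $\{6,12\}$ has
rank $2$.

\paragraph{Lattice Tree Automata.}
An LTA $\A$ has a finite set $\Q$ of states, some of them final, and
finitely many transitions of the forms
\[
I\rw q,\qquad f(q_1,\dots,q_k)\rw q,\qquad q_1\rw q,\qquad q_1\sqcap I\rw q .
\]
Here $I$ is an interval, and $f$ is a passive symbol or an operation. A
transition of the last form is a \emph{guard}, and it is \emph{finite} if
$I$ is finite. Guards are the meets of~\cite{GLLM} with one constant
operand. They arise from the conditions of rewrite rules.

The sets $T(q)$ are the least sets of ground terms closed under the
transitions. The four forms put into $T(q)$, respectively, the integers of
$I$, the terms $f(t_1,\dots,t_k)$ with $t_i\in T(q_i)$, the terms of
$T(q_1)$, and the interpreted terms of $T(q_1)$ whose value is in $I$. The
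\emph{evaluated language} $\Lang(\A)$ consists of the terms $\eval(t)$
with $t\in T(q)$ and $q$ final. We freely write nested left-hand sides,
which unfold with auxiliary states.

\section{The Values of a Lattice Tree Automaton}

\subsection{Discussion}

\begin{definition}[Value problem]
The set $V(q)$ consists of the values of the interpreted terms of $T(q)$.
The \emph{value problem} asks, given an LTA, a state $q$ and an integer
$c$, whether $c\in V(q)$.
\end{definition}

\begin{example}\label{ex:run}
Take the transitions $0\rw p$, $1\rw p$, $4*p\rw p$, $0\rw s$ and
$1+p+4*s\rw s$. Then $V(p)=\{0,1,4,16,\dots\}$, and $V(s)$ consists of the
sums $\sum_{i<N}4^i(1+x_i)$ with $N\geq0$ and $x_i\in V(p)$.
\end{example}

Two huge values may cancel, so it is not enough to explore values close to
$c$. With a single base $B$, one may instead produce $c$ digit by digit,
expanding first the subterms that are multiplied by $1$, then those
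multiplied by $B$, and so on. The difficulty is that the number of pending
subterms is unbounded, and so is the carry.

The solution is to compare these two quantities. When $K$ subterms with
infinite value sets are pending for the first time, the carry is at most
linear in $K$. On the other hand, a carry can be corrected with
logarithmically many such subterms, up to conditions of sign and
congruence. Beyond a threshold there are therefore enough of them to
finish the run quickly. Most of the work lies in meeting the conditions of
sign and congruence with small runs.

\subsection{The Classification}

\begin{theorem}\label{th:main}
Let $M$ have rank $r$.
\begin{enumerate}
\item Without guards, the value problem is NP-complete if $r=0$,
PSPACE-complete if $r=1$, and undecidable if $r\geq2$.
\item With finite guards, it is decidable if and only if $r\leq1$. In that
case each fixed set $V(q)$ is decidable in polynomial time.
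\item With arbitrary guards, it is decidable if and only if $r=0$. In that
case $V(q)$ is effectively Presburger definable.
\end{enumerate}
In each undecidable case, some fixed automaton has a set $V(q)$ that is
complete among the recursively enumerable (r.e.) sets.
\end{theorem}

This is the conjunction of Theorems~\ref{th:pspace}, \ref{th:two},
\ref{th:sign} and~\ref{th:zero} below. A product of two arbitrary operands
includes multiplication by $2$ and by $3$, so allowing it also gives an
undecidable problem.

\section{An Evaluation Algorithm for One Base}
\label{sec:one}

In this section $M$ has rank at most $1$, and $B$ is its base ($B=2$ if
the rank is $0$). Automata have no guards until Theorem~\ref{th:pspace}.

\subsection{Normalization}
\label{sec:norm}

\begin{definition}[System]
A \emph{system} is an LTA in which every $V(q)$ is nonempty and every
transition has one of the forms $d\rw q$ with $d\in\ZZ$,
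$q_1+q_2\rw q$, or $B*q_1\rw q$.
\end{definition}

An LTA is turned into a system in polynomial time, preserving its nonempty
value sets, as follows. Delete the passive transitions and the states
without values. Generate infinite intervals by repeatedly adding $1$ or
$-1$. Generate $[l,u]$ as
\[
l+\{0,1\}+\{0,2\}+\dots+\{0,2^{k-1}\}+\{0,u-l-2^k+1\},
\]
where $2^k\leq u-l+1<2^{k+1}$. Give each state $q$ a mirror state with
value set $-V(q)$, which removes subtraction and negative multipliers.
Finally, replace $0*q_1$ by $0$, split multiplication by $B^i$ into $i$
steps, and replace $q_1\rw q$ by $q_1+0\rw q$.

For a system with $n$ states, let $C\geq1$ bound the absolute values of
its constants, and put
\[
E=C\cdot B^{2n}.
\]
Thus $\log E$ is polynomial in the size of the system. All constants
hidden in $O(1)$ are absolute.

A \emph{run} of $q$ is a derivation tree of a term of $T(q)$. Its
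\emph{size} is its number of nodes, and its \emph{height} is the largest
number of nodes on a path. Each node $u$ has a state and a value
$\val(u)$. Its \emph{level} is the number of multiplication nodes strictly
above it, and its \emph{weight} is $B^{\lev(u)}$. Changing $\val(u)$ by
$x$ changes the value of the root by $x$ times the weight of $u$. A run of
height $h$ has absolute value at most $CB^h$. In particular, a run of
height at most $2n$ has size and absolute value at most $E$.

\subsection{Loops and Acceleration}

A \emph{context} is a run with one hole. It computes an injective map
$x\mapsto ax+b$, where $a$ is the weight of the hole. A \emph{loop} at $p$
is a context whose root and hole both have state $p$. If it maps $x_0$ to
$x_1$, then $j$ copies of it map $x_0$ to
\begin{equation}\label{eq:pump}
x_j=x_0+(x_1-x_0)(1+a+\dots+a^{j-1}).
\end{equation}
A loop with $a=1$ and $b\neq0$ is a \emph{translation} by $b$.

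\begin{lemma}\label{lem:extrema}
One can decide in polynomial time whether $V(q)$ is bounded above. If it
is, its maximum has a run of height at most $n$. If it is not, there are a
run of some state $p$ with value $x_0$, a loop at $p$ mapping $x_0$ to
some $x_1>x_0$, and a context with hole $p$ and root $q$, all of height at
most $2n$. These objects are computable in polynomial time, with shared
subtrees. The symmetric statements hold for lower bounds.
\end{lemma}

\begin{proof}
Keep only the states that occur in runs of $q$. Let $\alpha_h(p)$ be the
largest value of a run of $p$ of height at most $h$, or $-\infty$ if there
is none. The operations are monotone, so $\alpha_{h+1}$ is obtained by
applying the transitions to $\alpha_h$ and taking maxima. If
$\alpha_{n+1}=\alpha_n$, the sequence is stationary and
$\max V(q)=\alpha_n(q)$.

Otherwise $\alpha_{n+1}(p_{n+1})>\alpha_n(p_{n+1})$ for some state
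$p_{n+1}$. Whenever $\alpha_h(p_h)>\alpha_{h-1}(p_h)$ and $h\geq2$, a
transition attaining $\alpha_h(p_h)$ has an argument $p_{h-1}$ with
$\alpha_{h-1}(p_{h-1})>\alpha_{h-2}(p_{h-1})$. We obtain a run with a path
through $p_{n+1},\dots,p_1$ whose values are the $\alpha_h(p_h)$. There
are $i>j$ with $p_i=p_j=p$, and
$\alpha_i(p)>\alpha_{i-1}(p)\geq\alpha_j(p)$. This gives the run and the
loop. For the context, take a path from $q$ to $p$ without repeated states
and complete it by runs of height at most $n$. By~\eqref{eq:pump}, $V(q)$
is unbounded above. \qed
\end{proof}

A translation produces large values too slowly for our purpose, so we add
shortcuts for translations.

\begin{definition}[Accelerated system]
A system is \emph{accelerated} if the following holds whenever a state $p$
has a translation by $b$. There are an integer $\pi$ with the sign of $b$
and a transition $p+g_\pi\rw p$, where the transitions into the state
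$g_\pi$ are exactly $0\rw g_\pi$, $\pi\rw g_\pi$ and $B*g_\pi\rw g_\pi$.
\end{definition}

\begin{lemma}\label{lem:acc}
Every system can be extended in polynomial time to an accelerated one,
without changing the value sets of its states.
\end{lemma}

\begin{proof}
Fix $p$. Form an auxiliary system by adding a copy $q^\circ$ of each state
$q$, the transition $0\rw p^\circ$, and the transitions
$q_1^\circ+q_2\rw q^\circ$ and $q_1+q_2^\circ\rw q^\circ$ for each
$q_1+q_2\rw q$. Discard the copies without values. Then $V(p^\circ)$ is
the set of all $b$ such that some loop at $p$ computes $x\mapsto x+b$. By
Lemma~\ref{lem:extrema} and~\eqref{eq:pump}, we find in polynomial time a
positive element of this set if there is one, and likewise a negative
element. For each element $\pi$ found, add $g_\pi$ and $p+g_\pi\rw p$ to
the original system.

A use of the new transition adds $0$ or $\pi B^j$. It can be replaced by
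$0$ or $B^j$ copies of an old loop, in runs as well as in contexts. Hence
old states gain no values and no translations. The new states have no
translations. \qed
\end{proof}

From now on the system is accelerated, and $n$, $C$ and $E$ refer to it.

\begin{lemma}\label{lem:geo}
If $V(q)$ is unbounded above, it contains numbers
$y_j=y_0+\eta(1+a+\dots+a^{j-1})$ for all $j\geq0$, where $a\geq2$,
$\eta\geq1$ and $a,\eta,|y_0|\leq\PE$. Moreover $y_j$ has a run of size at
most $\PE(j+1)$. The symmetric statement holds if $V(q)$ is unbounded
below.
\end{lemma}

\begin{proof}
Take the objects of Lemma~\ref{lem:extrema}. If the loop has $a\geq2$,
iterate it. Otherwise it is a positive translation, and one use of
$p+g_\pi\rw p$ gives the values
$x_0+\pi B^j=x_0+\pi+\pi(B-1)(1+\dots+B^{j-1})$ with $\pi>0$. In both
cases, put the result into the context. \qed
\end{proof}

The next lemma says that logarithmically many runs suffice to fill a gap.

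\begin{lemma}\label{lem:fill}
Let $V(p)$ be unbounded above. There are $z\in V(p)$ and positive integers
$e$ and $F$, with $|z|,e,F\leq\PE$, such that:
\begin{enumerate}
\item $z=\min V(p)$ if this minimum exists;
\item for all $x\in\NN$ and $k\geq F\log(x+2)$, the number $kz+ex$ is the
sum of the values of $k$ runs of $p$, each of size at most $F\log(x+2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the $y_j$ of Lemma~\ref{lem:geo}. Let $z=\min V(p)$ if it exists, and
$z=y_0$ otherwise. In both cases $z\leq y_0$, and $z$ has a run of size
$\PE$. Put $e_j=y_j-z$ and $e=e_1$. For $j\geq1$ we have
$2^j-1\leq e_j<e_{j+1}\leq(a+1)e_j$.

Starting from $x$, subtract the largest possible $e_j$ as long as the
remainder is at least $e$. Each step multiplies the remainder by less than
$a/(a+1)$. Hence $x=e_{j_1}+\dots+e_{j_s}+x'$, where $0\leq x'<e$,
$s\leq1+(a+1)\log(x+2)$ and $j_i\leq\log(x+1)$. So $ex$ is the sum of $e$
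copies of each $e_{j_i}$ and $x'$ copies of $e_1$. Use a run of $y_j$ for
each of these at most $e(s+1)$ summands $e_j$, and runs of $z$ for the
rest. \qed
\end{proof}

\subsection{Residue Classes}

\begin{lemma}\label{lem:class}
Let $\delta\geq1$, and let $X$ be a nonempty intersection of $V(q)$ with a
residue class modulo $\delta$.
\begin{enumerate}
\item If $X$ has a least element, that element has a run of size at most
$(E\delta)^{O(1)}$.
\item Otherwise, for every $N\geq1$, some element of $X$ that is at most
$-N$ has a run of size at most $(E\delta)^{O(1)}\log(N+2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each state $p$ fix a run of height at most $n$, with value $z_p$, such
that $z_p=\min V(p)$ if this minimum exists. In this proof that run may be
abbreviated by a single \emph{default leaf}. All other nodes are
\emph{proper}. A tree with $s$ proper nodes expands to a run of size at
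most $s+(s+1)E$. To \emph{reset} a node is to replace its subtree by the
default leaf of its state. Any $\delta$ integers have a nonempty subfamily
whose sum is divisible by $\delta$. Consequently:
\begin{itemize}
\item[$(\dagger)$] Among $\delta$ pairwise incomparable nodes, a nonempty
subset can be reset without changing the value of the root modulo $\delta$.
\end{itemize}

\emph{Pruning.} Suppose that between $1$ and $\delta$ pairwise
incomparable nodes are marked in a run of $q$ with value in $X$. We claim
that some run of $q$ with value in $X$ contains the same marked subtrees,
with the same weights modulo $\delta$, and has at most $4n\delta^3$ proper
nodes outside them.

Choose such a run with as few proper nodes as possible outside the marked
subtrees. These nodes and the marked nodes form a tree. By $(\dagger)$ it
has fewer than $\delta$ unmarked leaves. It thus has fewer than $2\delta$
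leaves, and splits into fewer than $4\delta$ non-branching paths. Two
nodes of such a path cannot agree in state, in value modulo $\delta$ and
in weight modulo $\delta$, since the upper subtree could then be replaced
by the lower one. Each path therefore has at most $n\delta^2$ nodes, which
proves the claim.

\emph{A minimal run.} Let $c_0=\min X$ if it exists. Otherwise let $c_0$
be smaller than the value of every run with at most $2n^2\delta^4$ proper
nodes. Among the runs of $q$ whose value is in $X$ and at most $c_0$,
choose one with the fewest proper nodes, and let $\tau$ be the tree of its
proper nodes. If $\tau$ has at most $2n^2\delta^4$ nodes, then $X$ has a
least element and we are done.

Assume that $\tau$ is larger. We shall build runs $\rho_j$ of $q$, for
$j\geq0$, with values in $X$ and of size at most $(E\delta)^{O(1)}(j+1)$,
such that
\[
\val(\rho_j)\leq\val(\rho_0)-2^j+1 .
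\]
This suffices. Indeed, $X$ then has no least element, and
$\log(|\val(\rho_0)|+2)\leq(E\delta)^{O(1)}$. So some
$j\leq(E\delta)^{O(1)}\log(N+2)$ gives a value at most $-N$.

\emph{Case 1: $\tau$ has at least $2n\delta^3$ leaves.} By $(\dagger)$ and
minimality, fewer than $\delta$ leaves of $\tau$ have a value at least the
default value of their state. Hence at least $n\delta^3$ leaves have a
smaller value. Some $\delta$ of them agree in their state $p$, in value
modulo $\delta$ and in weight modulo $\delta$. By the choice of $z_p$, the
set $V(p)$ is unbounded below. Mark these nodes and prune. Define $\rho_j$
by replacing every marked subtree by the run of $y_j$ from the decreasing
version of Lemma~\ref{lem:geo}. The marked subtrees together contribute a
multiple of $\delta$, both before and after the replacement. So the value
stays in $X$, and the other requirements follow from Lemma~\ref{lem:geo}.

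\emph{Case 2: $\tau$ has fewer than $2n\delta^3$ leaves.} Some path of
$\tau$ has more than $n\delta$ nodes. Take a lowest node $u$ that has a
strict descendant $u'$ in $\tau$ with the same state $p$ and the same
value modulo $\delta$. Downward paths of $\tau$ from $u$ have at most
$n\delta+1$ nodes, so the subtree at $u$ has size $(E\delta)^{O(1)}$.
Minimality gives $\val(u)<\val(u')$, for otherwise we could replace $u$ by
$u'$. Mark $u$ and prune.

If the loop between $u$ and $u'$ has $a\geq2$, let $\rho_j$ use it $j$
times. The requirements follow from~\eqref{eq:pump}, as $x_1-x_0$ is a
negative multiple of $\delta$. If $a=1$, the loop is a negative
translation. Then obtain $\rho_j$ by inserting $\delta$ uses of
$p+g_\pi\rw p$ above $u$, each adding $\pi B^j$, where $\pi<0$. \qed
\end{proof}

\subsection{Narrow Runs}

\begin{theorem}\label{th:narrow}
In an accelerated system, every $c\in V(q)$ has a run with at most
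$(E\log(|c|+2))^{O(1)}$ nodes at each level.
\end{theorem}

\begin{proof}
Put $\lambda=\log(|c|+2)$ and $K=\lceil(E\lambda)^\gamma\rceil$, where
$\gamma$ is a large absolute constant. The exponents $O(1)$ in this proof
do not depend on $\gamma$.

Take a run of $q$ with value $c$ and of least size. Two nested nodes with
the same state then have different values. Call a node \emph{infinite} if
its state has infinitely many values, and \emph{finite} otherwise. Contexts
are injective, so all descendants of a finite node are finite.
By~\eqref{eq:pump}, a state that repeats along a path has infinitely many
values. Hence the subtree at a finite node has height at most $n$.

\emph{Step 1: cutting the run.} Expand the nodes one at a time, level by
level, and parents before children. The \emph{frontier} consists of the
topmost unexpanded nodes. Stop as soon as
\begin{itemize}
\item[(a)] the frontier has at least $K$ infinite nodes, or
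\item[(b)] the state of a frontier node has a translation, or
\item[(c)] the frontier is empty.
\end{itemize}

We claim that each level $i$ has at most $K\PE$ expanded nodes. Just
before the first of them was expanded, the frontier consisted of the
topmost nodes of level $i$, and fewer than $K$ of these were infinite. No
state repeats along a path of expanded nodes within one level, since that
would be a translation. So level $i$ has at most $K2^n$ infinite expanded
nodes. Any other expanded node of level $i$ lies in a maximal subtree of
finite nodes. This subtree has size at most $2^n$. It is either the whole
run, or attached to an infinite expanded node of one of the levels
$i-n,\dots,i$. The claim follows.

In case (c) we are done. Otherwise let $t$ be the level of the last
expanded node, or $0$ if there is none. In case (b), insert $K$ uses of
$p+g_\pi\rw p$ above the frontier node concerned, each adding the leaf
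$0$, and add these $K$ leaves to the frontier. This does not change the
value, and (a) now holds.

There are at most $K\PE$ frontier nodes, all of level $t$ or $t+1$. For
each of them put $\omega_u=B^{\lev(u)-t}\in\{1,B\}$. A \emph{weighted sum}
will mean a sum with the coefficients $\omega_u$. Let
$c'=\sum_u\omega_u\val(u)$, summed over the frontier. The difference
$c-B^tc'$ is the contribution of the expanded leaves, whose levels are at
most $t$. Therefore
\[
|c'|\leq|c|+K\PE .
\]
We shall replace the subtrees at the frontier by runs of size at most
$\PE(\lambda+\log K)$ with the same weighted sum $c'$. The new run has at
most $K\PE(\lambda+\log K)$ nodes at each level, as required.

\emph{Step 2: setting a reserve aside.} At least $K/(2n)$ infinite
frontier nodes have the same state $p$ and the same coefficient $\omega$.
Negating $c$ and all constants if necessary, we may assume that $V(p)$ is
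unbounded above. Take $z$, $e$ and $F$ from Lemma~\ref{lem:fill}, and put
\[
\delta=\omega e,\qquad k=e\left\lfloor\frac{K}{4ne^2}\right\rfloor,\qquad
c''=c'-\omega kz .
\]
For large $\gamma$ we have $k\geq K/\PE$, and in particular $k>0$. At
least $K/(2ne)\geq2k$ of these nodes have the same value modulo $e$.
Choose two disjoint sets $U$ and $U'$ of $k$ such nodes. Since $e$ divides
$k$, the weighted sums over $U$ and over $U'$ are multiples of $\delta$,
and so is $\omega kz$.

We claim that the frontier nodes outside $U$ can be given values whose
weighted sum lies in $c''-\delta\NN$. Their present weighted sum is
congruent to $c''$ modulo $\delta$. If $z=\min V(p)$, it is also at most
$c''$. Otherwise $V(p)$ is unbounded below, and we give all nodes of $U'$
one and the same sufficiently negative value. This keeps the residue and
proves the claim.

\emph{Step 3: shrinking the other runs.} Apply Lemma~\ref{lem:class} to
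each frontier node outside $U$, for the class modulo $\delta$ of the value
just given to it. Give the node a run of size $\PE$ in that class, using
the least element if there is one. The weighted sum keeps its residue. If
all these classes have least elements, the sum has not increased.

Otherwise choose one node whose class has no least element. Let $S$ be the
weighted sum of the other nodes outside $U$, and put $N=1+|c''|+|S|$. Then
$\log(N+2)\leq\PE(\lambda+\log K)$. Use Lemma~\ref{lem:class} again to give
the chosen node a value at most $-N$ in its class.

In both cases, each node outside $U$ now carries a run of size at most
$\PE(\lambda+\log K)$, and their weighted sum is $c''-\delta x$ for some
$x\in\NN$. A run of size $s$ has absolute value at most $CB^s$, so
\[
\log(x+2)\leq\PE(\lambda+\log K).
\]

\emph{Step 4: filling the gap.} The inequality $k\geq F\log(x+2)$ follows
from one of the form $K\geq\PE(\lambda+\log K)$. The exponent here does
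not depend on $\gamma$, and $\log K\leq\gamma E\lambda+1$. So the
inequality holds when $\gamma$ is large enough. Lemma~\ref{lem:fill} then
provides runs of the required size for the nodes of $U$, with sum $kz+ex$.
The total weighted sum is $c''-\delta x+\omega(kz+ex)=c'$. \qed
\end{proof}

\subsection{Algorithm and Correctness}

Let $W$ be the bound of Theorem~\ref{th:narrow}. The following
nondeterministic algorithm stores an integer $x$ and two multisets $\mu$
and $\nu$ of states. They hold the pending nodes of the current and of the
next level.

\begin{tabbing}
\textbf{Evaluation Algorithm}\\
\textbf{input:} an accelerated system, a state $q$, an integer $c$\\
\textbf{begin} \= \\
\> $(x,\mu,\nu):=(c,\{q\},\emptyset)$;\\
\> \textbf{while} \= $(x,\mu,\nu)\neq(0,\emptyset,\emptyset)$ \textbf{do}\\
\> \> \textbf{if} \= $\mu=\emptyset$ \textbf{then}\\
\> \> \> reject unless $B$ divides $x$; $(x,\mu,\nu):=(x/B,\nu,\emptyset)$;\\
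\> \> \textbf{else} remove a state $p$ from $\mu$ and guess a transition into $p$:\\
\> \> \> for $d\rw p$, set $x:=x-d$;\\
\> \> \> for $p_1+p_2\rw p$, add $p_1$ and $p_2$ to $\mu$;\\
\> \> \> for $B*p_1\rw p$, add $p_1$ to $\nu$;\\
\> \> reject if $|\mu|>W$, or $|\nu|>W$, or $|x|>|c|+2CW$;\\
\> accept\\
\textbf{end}
\end{tabbing}

\begin{theorem}\label{th:pspace}
Without guards, the value problem is PSPACE-complete in rank $1$ and
NP-complete in rank $0$. In rank at most $1$ with finite guards it is
decidable, and each fixed set $V(q)$ is decidable in polynomial time.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} By backward induction, every configuration of an
accepting computation satisfies
$x\in\sum_{p\in\mu}V(p)+B\sum_{p\in\nu}V(p)$, where the sums count
multiplicities. So acceptance implies $c\in V(q)$. Conversely, let the
algorithm follow a run given by Theorem~\ref{th:narrow}. The divisions are
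exact, both multisets have size at most $W$, and at level $t$ we have
\begin{equation}\label{eq:carry}
|x-c/B^t|\leq CW(1+B^{-1}+B^{-2}+\cdots)\leq2CW .
\end{equation}
Hence the algorithm accepts. With multiplicities in binary it uses
polynomial space, and Savitch's theorem gives membership in PSPACE.

For a fixed system, $W$ is polynomial in $\log(|c|+2)$. So is the number
of integers $x$ satisfying~\eqref{eq:carry} for some $t$, and so is the
number of pairs $(\mu,\nu)$, which is at most $(W+1)^{2n}$. A search
through these configurations takes polynomial time.

\emph{Finite guards.} Delete the guards. As long as there are a deleted
guard $q_1\sqcap I\rw q$ and a value $v\in I$ of $q_1$ in the current
automaton such that $v\rw q$ is missing, add that transition. This process
terminates because the intervals are finite. It adds only correct values,
and at the end the value sets are closed under the guards. We have thus
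computed an automaton without guards and with the same value sets.

\emph{Hardness in rank $1$.} We reduce from intersection nonemptiness for
deterministic word automata $D_1,\dots,D_k$ over $\{1,2\}$, which is
PSPACE-complete~\cite{Kozen}. Let $\beta=m^2\geq4$ for some $m\in M$, and
encode a word $w_0\cdots w_{l-1}$ by $\sum_jw_j\beta^{kj}$. The set $X_i$
of codes of words accepted by $D_i$ is the value set of its initial state.
Here we use $0\rw s$ for each final state $s$, and $d+\beta^k*s'\rw s$
whenever the letter $d$ leads from $s$ to $s'$. Let $Y$ be the set of all
codes multiplied by $1+\beta+\dots+\beta^{k-1}$. It is generated in the
same way, with this factor included in the constants. By uniqueness of
base-$\beta$ expansions, $0\in\sum_i\beta^{i-1}X_i-Y$ if and only if the
automata accept a common word.

\emph{Rank $0$.} After normalization there are no multiplications, so the
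value of a run is the sum of its leaves. The Parikh image of a
context-free grammar has an existential Presburger definition computable
in polynomial time~\cite{VSS}, which gives membership in NP. Sums of sets
$\{0,d_i\}$ encode Subset Sum. \qed
\end{proof}

\section{A Running Example}
\label{sec:example}

Consider Example~\ref{ex:run} and the target $17$. Omitting auxiliary
states and grouping some steps, the algorithm accepts through
\[
\begin{array}{l}
(17,\{s\},\emptyset),\quad(16,\{p\},\{s\}),\quad(16,\emptyset,\{p,s\}),\quad
(4,\{p,s\},\emptyset),\\[2pt]
(4,\emptyset,\{p\}),\quad(1,\{p\},\emptyset),\quad(0,\emptyset,\emptyset).
\end{array}
\]
The pending copy of $p$ is created at the lowest digit and spent two digits
later. Arbitrarily many copies can be stored in this way. As a result, the
base-$4$ expansions of $V(s)$ do not form a regular language.

To see this, let $x$ have the expansion $1^k0^{h-m}1^m$, where $k,m\geq1$
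and $h>2m$. We claim that $x\in V(s)$ if and only if $k\leq m$. If
$k\leq m$, take $N=m$ and let $k$ of the terms $4^ix_i$ supply the leading
digits. Conversely, let $x=\sum_{i<N}4^i(1+x_i)$. If $N>m$, the residue of
$\sum_i4^ix_i$ modulo $4^h$ has digits at least $2$ in positions
$m,\dots,h-1$. Its digit sum exceeds $h$, although at most $h$ powers of
$4$ contribute to it. This is impossible, so $N\leq m$. The digit sum
$k+m$ of $x$ is then at most $2N\leq2m$, which proves the claim. Pumping
the leading block shows that the language is not regular.

\section{Two Bases and Infinite Guards}

\subsection{Two Independent Multipliers}

\begin{theorem}\label{th:two}
If $M$ has rank at least $2$, some LTA without guards has an r.e.-complete
value set. This set has the form $Z-X-Y$, where each of $X,Y,Z$ is
generated from constants by adding constants and multiplying by constants
only.
\end{theorem}

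The set $Z$ will guess a sequence of numbers. The sets $X$ and $Y$ will
check its even and its odd steps. We first show that the three cannot
cancel by accident.

Choose multiplicatively independent $a,b\geq2$ among the absolute values
of the multipliers. Write $v_\ell$ for the valuation at a prime $\ell$. The
valuation vectors of $a$ and $b$ are linearly independent. So there are
primes $\ell$ and $\ell'$ with
$v_\ell(a)v_{\ell'}(b)\neq v_\ell(b)v_{\ell'}(a)$, and both divide $ab$. Put
\[
G=(a^2b)^6,\qquad H=(ab^2)^6,\qquad\kappa=\ell\ell' .
\]
Both $G$ and $H$ are products of multipliers, and their valuations at
$\ell$ and $\ell'$ are positive multiples of $3$. A \emph{monomial of
colour} $e\in\{0,1,2\}$ is a number $\kappa^eG^iH^j$ with $i,j\in\NN$. Its
two valuations are congruent to $e$ modulo $3$, and together they determine
$(e,i,j)$. A \emph{chain} is a finite, possibly empty, sequence of
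monomials along which both valuations strictly increase.

\begin{lemma}\label{lem:chain}
Let $\Gamma,\Gamma_0,\Gamma_1,\Gamma_2$ be chains, where all terms of
$\Gamma_e$ have colour $e$. If
$\sum\Gamma=\sum\Gamma_0+\sum\Gamma_1+\sum\Gamma_2$, then $\Gamma_e$ is the
subsequence of the terms of $\Gamma$ of colour $e$.
\end{lemma}

\begin{proof}
We use induction on the length of $\Gamma$. If it is empty, positivity
shows that all four chains are empty. Otherwise let its first term $z$ have
colour $e$. The sum of a nonempty chain has the same two valuations as its
first term. The nonzero sums on the right have distinct valuations at
$\ell$, because their colours differ. So $v_\ell(z)$ is the least of these
valuations. Reducing modulo $3$ shows that $\Gamma_e$ is nonempty and that
its first term $z'$ satisfies $v_\ell(z')=v_\ell(z)$. In the same way
$v_{\ell'}(z')=v_{\ell'}(z)$. Hence $z'=z$. Cancel this term and apply the
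induction hypothesis. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:two}]
Take a two-counter machine with an r.e.-complete halting problem, which
empties its counters before halting~\cite{Minsky}. Number its instructions
$0,\dots,k-1$, and encode the configuration $(i,c_1,c_2)$ by
$i+k\,2^{c_1}3^{c_2}$. A step changes $i$, and it multiplies the number
$2^{c_1}3^{c_2}$ by $2$ or $3$, divides it, or observes that it is not
divisible. So the steps are given by a relation $R$ on positive integers
that is a finite union of \emph{lines} $\{(x+dt,y+d't):t\in\NN\}$ with
$d,d'\in\NN$. Let $x_f$ be the code of the halting configuration, and add
$(x_f,x_f)$ to $R$. The set of $x$ with $(x,x_f)\in R^*$ is r.e.-complete.

Define
\[
\begin{array}{ll}
P_0=\{G^x:x\geq1\},\quad& R_0=\{G^xH^y:(x,y)\in R\},\\[2pt]
P_1=\{H^x:x\geq1\},\quad& R_1=\{H^xG^y:(x,y)\in R\}.
\end{array}
\]
Each of these sets is a finite union of geometric progressions whose first
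terms and ratios are products of multipliers. An LTA can multiply by an
arbitrary element of such a set, with one loop for each progression. Hence
the least solution of the following equations consists of value sets of the
announced kind:
\[
\begin{array}{r@{\;}l@{\qquad}r@{\;}l}
X&=\{1\}\cup(1+R_0X),\\[2pt]
Y'&=\{\kappa\}\cup(\kappa+R_1Y'),& Y&=P_0Y',\\[2pt]
Z'&=\{1+\kappa G^{x_f}\}\cup\bigl(1+P_0(\kappa+P_1Z')\bigr),&
Z&=1+P_0(\kappa+\kappa^2+P_1Z').
\end{array}
\]
The elements of $Z$ are the sums of the chains
\[
w_0,\ \kappa w_1,\ \kappa^2w_1,\ w_2,\ \kappa w_3,\ \dots,\ w_{2l},\ \kappa w_{2l+1}.
\]
Here $l\geq1$, the positive integers $x_0,\dots,x_{2l}$ are arbitrary except
that $x_{2l}=x_f$, and $w_0=1$. The ratio $w_{i+1}/w_i$ is $G^{x_i}$ for
even $i$ and $H^{x_i}$ for odd $i$. The elements of $X$ are the sums of the
chains of colour $0$ that start at $1$ and have successive ratios in $R_0$.
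The elements of $Y$ are the sums of the chains of colour $1$ that start in
$\kappa P_0$ and have successive ratios in $R_1$.

Suppose that $\kappa^2G^x\in Z-X-Y$, and apply Lemma~\ref{lem:chain} with
$\Gamma_2=(\kappa^2G^x)$. Colour $2$ gives $x_0=x$. For $0\leq i<l$,
colour $0$ gives $(x_{2i},x_{2i+1})\in R$, and colour $1$ gives
$(x_{2i+1},x_{2i+2})\in R$. Thus $(x,x_f)\in R^*$. Conversely, an $R$-path
from $x$ to $x_f$ can be padded to a positive even length, and it then
provides the three chains. So $\kappa^2G^x\in Z-X-Y$ if and only if
$(x,x_f)\in R^*$. Every value set is r.e., which completes the proof. \qed
\end{proof}

\subsection{One Multiplier and a Sign Test}

\begin{theorem}\label{th:sign}
If $M$ has rank at least $1$, some LTA whose guards all use the interval
$[0,+\infty[$ has an r.e.-complete value set.
\end{theorem}

\begin{proof}
A queue automaton has a finite control and starts with an empty queue. Each
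transition appends a given letter, or removes a given letter from the
front. Such automata simulate Turing machines (see~\cite{BZ}). Fix one, with
alphabet $\{1,\dots,L-1\}$, for which the queue contents reachable in some
control state form an r.e.-complete set.

Let $\beta=m^2\geq4$ for some $m\in M$. For $k_1>\dots>k_s\geq0$ put
\[
\langle k_1,\dots,k_s\rangle=\beta^{k_1}-\beta^{k_2}+\beta^{k_3}-\cdots,
\]
with value $0$ for the empty sequence. If $s\geq1$, this number lies in
$]\beta^{k_1-1},\beta^{k_1}]$. It therefore determines $k_1$, and by
induction the whole sequence. For $x=\langle k_1,\dots,k_s\rangle$ and
$k\geq0$, there are three possibilities.
\begin{itemize}
\item If $s\geq1$ and $k<k_1$, then $\beta^k-x<0$.
\item If $s\geq1$ and $k=k_1$, then $\beta^k-x=\langle k_2,\dots,k_s\rangle$.
We call this a \emph{deletion}.
\item Otherwise $\beta^k-x=\langle k,k_1,\dots,k_s\rangle$. We call this an
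\emph{insertion}.
\end{itemize}
The \emph{label} of an exponent is its residue modulo $L$. Encode the word
$w=e_1\cdots e_l$ by
\[
[w]=\langle L(l-1)+e_1,\ L(l-1),\ \dots,\ e_l,\ 0\rangle,
\]
whose labels are $e_1,0,\dots,e_l,0$.

The LTA has a state for each control state, and gives the value $0$ to the
initial one. Appending $e$ is simulated by $x\mapsto\beta^Lx+\beta^e-1$. On
a sequence of even length, this keeps the labels and appends $e,0$.
Removing $e$ is simulated by two steps $x\mapsto\beta^k-x$, each followed
by the guard $[0,+\infty[$. The exponent $k$ is arbitrary with label $e$ in
the first step, and with label $0$ in the second. These powers of $\beta$
form value sets, so the steps are transitions of an LTA.

Choosing deletions simulates every computation. For the converse, call a
value \emph{spoiled} if its sequence has positive even length and first
label $0$. No code $[w]$ is spoiled. Appending maps codes to the correct
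codes, and spoiled values to spoiled values. Consider a removal. If its
second step is an insertion, the result is spoiled. If its second step is a
deletion, the first step cannot have inserted the label $e\neq0$, so it was
a deletion too. The initial value then had first label $e$, and was not
spoiled. If it was a code, the removal was correct.

By induction, every value of a control state is spoiled or encodes a
reachable queue content. Thus $[w]$ is a value of a control state if and
only if $w$ is reachable in that state. \qed
\end{proof}

\subsection{An Exact Widening in Rank Zero}
\label{sec:rank0}

\begin{theorem}\label{th:zero}
If $M$ has rank $0$, the value sets of an LTA with arbitrary guards are
effectively Presburger definable.
\end{theorem}

\begin{proof}
We may assume that there is no multiplication by $0$. Indeed,
$0*q_1\rw q$ can be replaced by $(q_1+\ZZ)\sqcap[0,0]\rw q$. Normalize as in
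Section~\ref{sec:norm}, keeping all states and mirroring a guard by $I$
into a guard by $-I$. Only constants, sums and guards remain. Let there be
$n$ states, and let $C\geq1$ bound the absolute values of the constants and
of the finite ends of the guards. Put $\Theta=2^{n+1}C$ and $P=\Theta!$.

We claim that $v\in V(q)$ and $v>\Theta$ imply $v+P\NN\subseteq V(q)$. In a
run for $v$, descend from the root, always to a child of largest value. A
positive value is at most halved in one step. For $0\leq i\leq n$, let
$u_i$ be the first node with value at most $2^{i+1}C$. Its value exceeds
$2^iC$. Two of these $n+1$ nodes have the same state, and the loop between
them adds some $d$ with $1\leq d\leq\Theta$. All values from the root down
to $u_0$ exceed $C$. So the guards on this path have no upper bound, and
they remain satisfied when the values increase. Repeating the loop gives
$v+d\NN\subseteq V(q)$, and $d$ divides $P$. The symmetric claim holds for
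$v<-\Theta$.

For $X\subseteq\ZZ$ define
\[
\nabla X=X\cup\bigl(\{v\in X:v>\Theta\}+P\NN\bigr)
\cup\bigl(\{v\in X:v<-\Theta\}-P\NN\bigr).
\]
Start with $X_q=\emptyset$ for each state. Repeatedly add the values
produced by one application of the transitions, and apply $\nabla$. These
operations are effective on Presburger sets, and $X_q\subseteq V(q)$
throughout, by the claim.

A set fixed by $\nabla$ is determined by its part in $[-\Theta,\Theta]$
and, on each side and for each residue modulo $P$, by the element closest
to that interval, if any. In an increasing sequence each of these data
changes finitely often. So the iteration stops. The sets $X_q$ are then
closed under the transitions, and hence equal to the sets $V(q)$. \qed
\end{proof}

\section{On Exact Verification by TRMC}

\subsection{Best Abstractions}

In~\cite{GLLM}, precision is controlled by a partition of the lattice. Let
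$\Pi$ be a partition of $\ZZ$ into finitely many intervals. The \emph{best
abstraction} of $V(q)$ lists the interval hull of $V(q)\cap J$ for each
$J\in\Pi$. No sound evaluation with one interval for each block can be more
precise.

\begin{corollary}
Fix $\Pi$ with at least two blocks. Best abstractions are computable
exactly in the decidable cases of Theorem~\ref{th:main}.
\end{corollary}

\begin{proof}
In rank $0$, use Theorem~\ref{th:zero}. In rank $1$, first eliminate the
finite guards. For any interval $I$, the set $V(q)$ meets $I$ if and only
if $0\in V(q)-I$, which is decidable. If $V(q)\cap J$ is nonempty,
Lemma~\ref{lem:extrema} tells which of its ends are infinite, and such
queries find the others. Conversely, some $J\in\Pi$ has a finite end $l$.
Then $c\in V(q)$ if and only if $l$ belongs to the hull of
$(V(q)+l-c)\cap J$. \qed
\end{proof}

\subsection{Completion without Approximation}

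We consider conditional rules
$l\rw r\cond x_1\in I_1\wedge\dots\wedge x_k\in I_k$. As in~\cite{GLLM},
$l$ is a non-variable term over passive symbols, and it contains all
variables of the rule. The tested variables $x_i$ are distinct. The rule
applies to a subterm $l\theta$ if each $x_i\theta$ is an interpreted term
with value in $I_i$. The subterm is replaced by $r\theta$, and the whole
term is evaluated.

\begin{definition}[Linear semi-monadic rules, after~\cite{CDGV}]
A rule is \emph{linear semi-monadic} if no variable repeats in $l$ or in
$r$, and $r$ is a variable or has only variables and ground terms as
arguments. A test $x\in I$ is \emph{retained} if $x$ occurs in $r$.
\end{definition}

\begin{example}
All ground rules are linear semi-monadic. So are
$\mathit{join}(x,y)\rw x-y$ and $\mathit{if}(x,y,z)\rw y\cond x\geq0$, which
retain no test. The rule $\mathit{assume}(x)\rw x\cond x\geq0$ retains its
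test.
\end{example}

The \emph{reachability problem} takes a finite set $\R$ of such rules and
two LTAs $\A$ and $\A_{\mathit{bad}}$ without guards. It asks whether some
term of $\Lang(\A)$ rewrites, in any number of steps, to a term of
$\Lang(\A_{\mathit{bad}})$.

\begin{theorem}\label{th:trs}
Consider linear semi-monadic rules over a fixed set $M$.
\begin{enumerate}
\item If all retained tests use finite intervals, reachability is decidable
if and only if $M$ has rank at most $1$. In higher rank it is undecidable
for a fixed set of unconditional ground rules.
\item With arbitrary tests, it is decidable if and only if $M$ has rank $0$.
\item In rank $1$, without retained tests and with arities bounded by a
constant, it is PSPACE-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Lower bounds.} The automata in our hardness proofs have only integers
as leaves. Make each of their states a passive constant, and reverse each
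transition into a ground rule. For a guard $q_1\sqcap I\rw q$, use
$q\rw\mathit{test}_I(q_1)$ and $\mathit{test}_I(x)\rw x\cond x\in I$ instead.
Then $q$ rewrites to the integer $c$ if and only if $c\in V(q)$.

\emph{Postponing evaluation.} Write $\Rightarrow$ for rewriting without the
final evaluation. Left-hand sides are linear and passive, and tests depend
only on values. So the successors of $\eval(s)$ are exactly the terms
$\eval(t)$ with $s\Rightarrow t$. It suffices to recognize the descendants
under $\Rightarrow$ of the terms accepted by $\A$. We adapt the classical
saturation of~\cite{CDGV,FGV}.

\emph{Completion.} For each ground subterm $u$ of a right-hand side, add to
$\A$ a fresh state $q_u$ with $T(q_u)=\{u\}$. Call the result $\A_0$, and its
set of states $\Q_0$. For each $q\in\Q_0$ and each nonempty intersection $I$
of one or more intervals of retained tests, add a state $q^I$ and the guard
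$q\sqcap I\rw q^I$. Put $(q^J)^I=q^{J\cap I}$.

A completion step takes a rule, a state $q\in\Q_0$, and a map $\sigma$ from
the variables of $l$ to states, such that:
\begin{itemize}
\item $l\sigma$ reduces to $q$ by passive transitions and transitions
$q_1\rw q_2$;
\item each $T(x\sigma)$ is nonempty, and $V(x\sigma)$ meets $I$ for each test
$x\in I$.
\end{itemize}
It adds the transition $r'\rw q$, where $r'$ is obtained from $r$ as
follows. A variable $x$ with a test $x\in I$ becomes $(x\sigma)^I$, any other
variable $x$ becomes $x\sigma$, and a ground argument $u$ becomes $q_u$. The
conditions are decidable by Theorem~\ref{th:main}, since emptiness of the
sets $T(p)$ follows by the usual marking algorithm once it is known for the
guard states. No step creates a state, so completion reaches a fixpoint.

\emph{Only descendants are added.} For $q\in\Q_0$, let $\Desc(q)$ be the set
of descendants under $\Rightarrow$ of the terms of $q$ in $\A_0$. Let
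$\Desc(q^I)$ consist of the interpreted terms of $\Desc(q)$ with value in
$I$. We show by induction on the steps that these sets are closed under all
transitions, so that $T(p)\subseteq\Desc(p)$ for every state $p$. This is
clear for $\A_0$ and for the guards.

For a new transition $r'\rw q$, choose a term in $\Desc(p)$ for each
occurrence of a state $p$ in $r'$. As $r$ is linear, this defines a
substitution $\theta$ on its variables, which satisfies the retained tests.
Extend $\theta$ to the other variables $x$ by terms of $T(x\sigma)$ that
satisfy their tests. By the induction hypothesis $l\theta\in\Desc(q)$. This
term rewrites to $r\theta$, whose ground arguments rewrite to the terms
chosen for them. The resulting term is therefore in $\Desc(q)$.

\emph{All descendants are added.} At the fixpoint, let a term of $T(p)$
contain a redex $l\theta$. A term containing a passive symbol passes no
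guard. So no guard is used above the redex or at a non-variable position of
$l$. The derivation thus provides $q\in\Q_0$ and $\sigma$ as in a completion
step, with $x\theta\in T(x\sigma)$. The transition $r'\rw q$ is present, and
it gives $r\theta\in T(q)$. Hence the rewritten term is in $T(p)$.

\emph{The safety check.} Consider pairs $(q,q')$ of a state of the completed
automaton and a state of $\A_{\mathit{bad}}$. Let $S_0$ be the set of pairs
with $0\in V(q)-V(q')$, which we can compute. Let $S_1$ be the set of pairs
for which $\eval(T(q))$ and $\eval(T(q'))$ share a term that is not an
integer. This is the least set that is closed under transitions
$q_1\rw q_2$ on either side and under the following rule. Given
$f(q_1,\dots,q_k)\rw q$ and $f(q'_1,\dots,q'_k)\rw q'$ with all
$(q_i,q'_i)$ in $S_0\cup S_1$, add $(q,q')$ if $f$ is passive or some
$(q_i,q_i')$ is in $S_1$. A bad term is reachable if and only if
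$S_0\cup S_1$ contains a pair of final states.

Under the assumptions of item 3 there are no guards, and the automaton stays
of polynomial size. All maps $\sigma$ can be enumerated, and all value
queries answered, in polynomial space. \qed
\end{proof}

\section{Conclusion and Future Work}

For LTAs with addition, subtraction, constant multipliers and interval
guards, exact evaluation is possible in rank zero, and in rank one when the
guards are finite. A second independent multiplier, or a sign test together
with one nontrivial multiplier, makes approximation unavoidable. For linear
semi-monadic rules with interval conditions, this settles the decidability
of the model checking problem itself. For general rules, our algorithms
apply to any completed automaton in a decidable class, but they do not
remove the approximation introduced by equational abstraction.

Several questions remain. We have not determined the complexity of the
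decidable cases with guards. Theorem~\ref{th:two} uses three non-branching
components, and we do not know whether two suffice for every independent
pair of multipliers. It would also be useful to add integer division, and to
study inclusion between value sets in rank one.

\end{document}
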